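# Resolution of spectral lines by approximations based on the Alpha divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spectral density that matches given second-order statistics and is closest to a prior in the Alpha divergence with $\alpha=1-1/\nu$, $1\le\nu\le\infty$. We ask when it separates $s$ spectral lines, at distances of order $\Delta$ from one another, in noise of level $\varepsilon$. We show that it does so if and only if $\varepsilon=o(\Delta^{\min\{2s\nu-1,\,2s\}})$, with an extra factor $\log(1/\Delta)$ at $\nu=1+1/(2s)$. Thus the Kullback-Leibler solution $\nu=1$ attains the best exponent available to any estimator. The rational solutions $\nu=2,3,\dots$ and the minimum discrimination information solution attain only the exponent guaranteed to every spectrum matching the statistics. For these solutions we also find the limiting line shape and the exact noise level at which two equal lines merge. Finally, we show that, from the same critical value of $\nu$ onward, resolving the lines turns the estimated noise floor into spurious lines.

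## 1 Introduction

We study how well a family of spectral estimators separates close spectral lines. The setting is as follows. A real, zero mean, stationary process feeds a bank of filters $G(z)=(zI-A)^{-1}B$. The matrix $A\in\mathbb R^{n\times n}$ has its eigenvalues in the open unit disc, $B\in\mathbb R^n$, and $(A,B)$ is reachable. One knows the output covariance $\Sigma$ and a rational prior spectral density $\Psi$, finite and positive on the unit circle. Among the spectral densities that reproduce $\Sigma$, Zorzi [15] selects the minimizer of the Alpha divergence

$$\int\Big[\frac{\Phi^\alpha\Psi^{1-\alpha}}{\alpha(\alpha-1)}-\frac{\Phi}{\alpha-1}+\frac{\Psi}{\alpha}\Big],\qquad \alpha=1-\frac1\nu,$$

extended by continuity to $\nu=1$ and $\nu=\infty$. For a suitable symmetric matrix $\Lambda$, the minimizer is

$$\Phi=\frac{\Psi}{(1+\frac1\nu G^*\Lambda G)^{\nu}}\quad(\nu<\infty),\qquad \Phi=\Psi e^{-G^*\Lambda G}\quad(\nu=\infty).\tag{1}$$

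It is rational for integer $\nu$. The case $\nu=1$ extends the Kullback-Leibler solution of [6] and contains Burg's maximum entropy spectrum. The case $\nu=2$ is the Hellinger solution of [5], and $\nu=\infty$ is the minimum discrimination information solution, MinxEnt.

These estimators descend from the THREE method [2], which was designed for high resolution. The analysis in [15] describes how their degree depends on $\nu$. To our knowledge, the dependence of their resolution on $\nu$ has not been studied.

Concerning entropy methods, Marple [12] found empirically that the two-line resolution of Burg's spectrum scales roughly as the power $0.31$ of the noise level. Nityananda and Narayan [14] discussed how peak shapes depend on the entropy function, and [10] compares four entropy methods on two sinusoids in noise. The role of positivity in super-resolution was explained in [4], and [9] bounds the uncertainty over all spectra matching given statistics.

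Sharp exponents are known in sparse recovery. For a cluster of $s$ lines with spacing $\Delta$, the minimax noise threshold is of order $\Delta^{2s-1}$ [1, 11]. Total variation regularization attains it under a nondegeneracy condition, with a parameter tuned to the noise [3]. Positivity alone gives stability at order $\Delta^{2s}$ [13]. None of these results says where the solutions (1) lie between the two orders.

Our aim is to settle this for every $\nu\in[1,\infty]$, every prior and every bank of order $n\ge 2s+1$. We will see that the exponent moves linearly from $2s-1$ to $2s$ as $\nu$ goes from $1$ to $1+1/(2s)$, and then stays constant. We then compute the exact two-line threshold above the critical value. Lastly, we describe the estimate away from the lines.

## 2 Line spectra and resolution conditions

All spectra are even, so we work on $[0,\pi]$. Fix $\vartheta_0\in(0,\pi)$ and use the variable $t=\vartheta-\vartheta_0\in T:=[-\vartheta_0,\pi-\vartheta_0]$. Unless stated otherwise, integrals are taken with respect to Lebesgue measure.

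Let $\chi(z)=\det(zI-A)$. By reachability, the entries of $\chi G$ form a basis of the real polynomials of degree less than $n$. Hence

$$\mathcal G:=\{G^*\Lambda G:\Lambda=\Lambda^T\in\mathbb R^{n\times n}\}=\Big\{\frac{v(\cos\vartheta)}{|\chi(e^{j\vartheta})|^2}:\ v\text{ a real polynomial},\ \deg v\le n-1\Big\}.$$

Fix an integer $s\ge1$ with $N:=n-1-2s\ge0$, distinct reals $x_1,\dots,x_s$, weights $a_i>0$, and a continuous function $\Omega>0$ on $T$. The true spectral measure is

$$\mu=\sum_{i=1}^s a_i\delta_{t_i}+\varepsilon\,(\Omega+o(1))\,dt,\qquad t_i=\Delta x_i .\tag{2}$$

Throughout, $(\varepsilon,\Delta)$ runs through a sequence of positive pairs tending to $(0,0)$, whose index we suppress. The objects $G$, $\Psi$ and $\nu$ stay fixed. The term $o(1)$ is uniform on $T$ and may be zero. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b=O(a)$.

A density $\Phi\ge0$ reproduces the output covariance of $\mu$ if and only if

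$$\int g\,\Phi=\int g\,d\mu\qquad\forall g\in\mathcal G.\tag{3}$$

We then call $\Phi$ *feasible*. Put

$$\varphi(x)=\Delta\,\Phi(\Delta x),\qquad \rho=\sum_i a_i\delta_{x_i},\qquad w(t)=\prod_i(t-t_i),\qquad w_0(x)=\prod_i(x-x_i),$$

with $\varphi(x)=0$ when $\Delta x\notin T$. We say that $\Phi$ *resolves the lines* if $\varphi\,dx\to\rho$ weakly. This means that the estimate recovers each power up to $o(1)$ and places it within $o(\Delta)$ of the correct frequency.

**Lemma 2.1.** *Let $\Phi$ be feasible.*

*(a) We have $\int w^2\Phi\asymp\varepsilon$. In particular, $\int_{|t|\ge\eta}\Phi=O(\varepsilon)$ for each $\eta>0$.*

*(b) For each fixed smooth $f$ on $T$, $\int f\Phi=\sum_i a_if(t_i)+O(\varepsilon)$. In particular,*

$$\int x^k\varphi=\int x^k\,d\rho+O(\varepsilon\Delta^{-k}),\qquad k=0,1,\dots\tag{4}$$

*(c) Suppose that $\varepsilon=o(\Delta^{s-1})$ and that $\int_{\mathbb R\setminus U}(1+|x|)^{s-1}\varphi\to0$ for every neighborhood $U$ of $\{x_1,\dots,x_s\}$. Then $\Phi$ resolves the lines.*

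**Proof.** (a) The function $W=|\chi|^{-2}\prod_i(\cos\vartheta-\cos(\vartheta_0+t_i))^2$ belongs to $\mathcal G$. Denote its limit by $W_0$. Since $0<\vartheta_0<\pi$, the ratio $W/w^2$ converges uniformly on $T$ to the positive continuous function $W_0/t^{2s}$. Now take $g=W$ in (3).

(b) Regard $|\chi|^2f$ as a function of $\cos\vartheta$; it is smooth near $\cos\vartheta_0$. Its Hermite interpolant of degree at most $2s-1$, at the doubled nodes $\cos(\vartheta_0+t_i)$, has bounded coefficients. This gives a bounded sequence $g\in\mathcal G$ such that $f-g$ has a double zero at each $t_i$. As the derivative of order $2s$ of $f-g$ is bounded, $|f-g|\lesssim w^2$ on $T$. The claim follows from (3) and (a).

(c) The measures $\varphi\,dx$ have bounded mass and are tight. Each weak limit is carried by the points $x_i$ and, by (4), has the moments of $\rho$ up to order $s-1$. It therefore equals $\rho$. ∎

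The next proposition gives the two benchmarks. Both are known in closely related models [1, 11, 13], and we include the short proofs for model (2).

**Proposition 2.1.** *If $\varepsilon=o(\Delta^{2s})$, every feasible $\Phi$ resolves the lines. If $\varepsilon=\tau\Delta^{2s-1}$ with $\tau>0$, there is a second sequence of the form (2), with a fixed $\rho'\ne\rho$, having the same output covariances. In that case no estimator resolves both.*

**Proof.** In the first case $\int w_0^2\varphi\asymp\varepsilon\Delta^{-2s}\to0$, so Lemma 2.1(c) applies.

For the second claim, note that the moments of orders $0,\dots,2s-1$ are local coordinates for $(a_i,x_i)$. Indeed, their Jacobian is a confluent Vandermonde matrix with rescaled columns. So for small $\gamma\ne0$ there is an $s$-atomic positive $\rho'$ such that $\rho-\rho'$ has moments $0,\dots,0,\gamma$. The functional $g\mapsto\varepsilon^{-1}\int g(\Delta x)\,d(\rho-\rho')$ on $\mathcal G$ converges to $\gamma g^{(2s-1)}(0)/(\tau(2s-1)!)$. Represent it as $g\mapsto\int g g_1$ with $g_1\in\mathcal G$. Then $g_1$ converges uniformly to a function of size $O(\gamma)$. For small $\gamma$, replace $\rho$ by $\rho'$ and add $\varepsilon g_1$ to the noise. This preserves both the form (2) and the right side of (3). ∎

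## 3 Resolution with the Alpha divergence

The output covariance of (2) is positive definite. It lies in the range of $\Phi\mapsto\int G\Phi G^*$, because that range is closed. Under these two conditions, [15] proves that for integer $\nu\ge1$ and for $\nu=\infty$ there is a unique minimizer, which is positive and has the form (1). We also need non-integer values.

**Lemma 3.1.** *The same holds for every real $\nu>1$.*

**Proof.** On $\{g\in\mathcal G: Q:=1+g/\nu\ge0\}$ consider the dual functional of [15],

$$J(g)=\frac{\nu}{\nu-1}\int\Psi Q^{1-\nu}+\int g\,d\mu .$$

It is lower semicontinuous by Fatou's lemma. It is coercive because $\mu$ dominates a positive multiple of Lebesgue measure. Let $g$ be a minimizer. For $0<\lambda<1$,

$$\frac{d}{d\lambda}J((1-\lambda)g)=-\nu\int\Psi\,\frac{1-Q}{((1-\lambda)Q+\lambda)^{\nu}}-\int g\,d\mu.$$

If $Q$ had a zero, then $\int Q^{-\nu}=\infty$ and this derivative would tend to $-\infty$ as $\lambda\to0$, contradicting minimality. So $Q>0$, and stationarity of $J$ says that $\Psi Q^{-\nu}$ is feasible. This density minimizes the strictly convex Lagrangian pointwise, so it is the unique solution. ∎

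From now on $\Phi$ denotes the solution (1). Define $\nu_s=1+\frac1{2s}$ and

$$h(\Delta)=\begin{cases}\Delta^{2s\nu-1},&1\le\nu<\nu_s,\\ \Delta^{2s}\log(1/\Delta),&\nu=\nu_s,\\ \Delta^{2s},&\nu_s<\nu\le\infty.\end{cases}$$

Note that $\Delta^{2s}\lesssim h(\Delta)\lesssim\Delta^{2s-1}$. Our main result is the following.

**Theorem 3.1.** *Let $1\le\nu\le\infty$.*

*(i) $\Phi$ resolves the lines if and only if $\varepsilon=o(h(\Delta))$.*

*(ii) If $s\ge2$ and $\Phi$ has $s$ local maxima within $O(\Delta)$ of $\vartheta_0$, then $\varepsilon=O(h(\Delta))$.*

If $\Phi$ resolves the lines, then $\varphi$ is large somewhere near each $x_i$ and small somewhere on each side of it. So $\Phi$ has $s$ local maxima within $O(\Delta)$ of $\vartheta_0$. By (ii), the classical criterion of counting peaks therefore leads to the same threshold $h$.

We first introduce some limit objects. It suffices to prove each of our assertions along a subsequence of an arbitrary subsequence, so we pass to subsequences freely.

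Write $\Phi=E(F)$, where $E(\lambda)=\lambda^{-\nu}$ for $\nu<\infty$ and $E(\lambda)=e^{-\lambda}$ for $\nu=\infty$. By (1),

$$F=\psi\,(f+g),\qquad g\in\mathcal G,\tag{5}$$

where $\psi>0$ and $f$ are fixed and analytic near $T$. Namely, $(\psi,f)=(\Psi^{-1/\nu},1)$ for $\nu<\infty$, and $(\psi,f)=(1,-\log\Psi)$ for $\nu=\infty$.

Let $M=\max_T|F|$ and $P=F/M$. By Lemma 2.1(a), $M\to\infty$. Since $\mathcal G$ has finite dimension, we may assume

$$P\to P_\infty=\psi g_\infty,\qquad g_\infty\in\mathcal G\setminus\{0\},$$

uniformly on a complex neighborhood of $T$. We have $P_\infty\ge0$ on $T$. For $\nu<\infty$ this holds because $F>0$, and for $\nu=\infty$ because $\int\Phi$ is bounded. Moreover $P_\infty(0)=0$, since otherwise $\Phi$ would tend to zero uniformly near $0$, where its mass concentrates.

Let $2r\ge2$ be the order of this zero, and let $Z$ be the set of the other zeros of $P_\infty$ in $T$. Fix a small $\eta<1/2$ such that $[-\eta,\eta]\subset T$ and neither $P_\infty$ nor $P_\infty'$ has a zero in the punctured complex disc $0<|t|\le\eta$.

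For $\nu<\infty$ put $\kappa=M^{-\nu}=\min\Phi$. Then $\Phi=\kappa P^{-\nu}$ and $\kappa=O(\varepsilon)$, and we may assume that $\kappa/\varepsilon$ converges.

By Lemma 2.1(a), we may also assume that $\varepsilon^{-1}w^2\Phi\,dt$ converges weakly to a measure $\sigma$ on $T$. Every $g\in\mathcal G$ vanishing to order at least $2s$ at $0$ has the form $W_0\,v(\cos\vartheta)$ with $\deg v\le N$. Applying (3) to $Wv(\cos\vartheta)$ and passing to the limit, we obtain for all such $g$

$$\int t^{-2s}g\,d\sigma=\int g\,\Omega .\tag{6}$$

Consequently

$$\sigma(\{0\})\le K:=\inf\Big\{\int g\,\Omega:\ g\in\mathcal G,\ g\ge0,\ g(t)=t^{2s}+O(t^{2s+1})\Big\}.\tag{7}$$

We use the index from the classical theory of moments [8]. For a finite set $X\subset T$, $\operatorname{ind}X$ counts interior points twice and endpoints once. It is the number of points of the unit circle that correspond to $X$. Counting the roots of the numerator of $g_\infty$ gives

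$$\operatorname{ind}Z\le N+2(s-r).\tag{8}$$

There is a polynomial in $\cos\vartheta$ of degree $\operatorname{ind}X$ that is nonnegative on $T$ and vanishes exactly on $X$. So (6) implies

$$\operatorname{ind}(\operatorname{supp}\sigma)\ge N+1\quad\text{whenever $\sigma$ has finite support.}\tag{9}$$

**Lemma 3.2.** *One of the following holds:*

*(I) $\nu<\infty$, $\kappa\asymp\varepsilon$, $Z=\emptyset$ and $2r\nu<2s+1$;*

*(II) $\sigma$ is carried by $Z\cup\{0\}$, and $\kappa=o(\varepsilon)$ if $\nu<\infty$.*

*In both cases $r\le s$. If $r=s$, then $\int_{-\eta}^{\eta}w^2\Phi\asymp\varepsilon$. If $r=s$ and $\nu\ge\nu_s$, then (II) holds, $\sigma(\{0\})=K>0$, and $\sigma$ depends only on $G,\Omega,\vartheta_0$ and $s$.*

**Proof.** Let $\nu<\infty$ and $\kappa\asymp\varepsilon$. Fatou's lemma and Lemma 2.1(a) give $\int t^{2s}P_\infty^{-\nu}<\infty$. Hence $Z=\emptyset$ and $2r\nu<2s+1$, and in particular $r\le s$. Also $\int_{-\eta}^\eta w^2\Phi\asymp\varepsilon$, because $\Phi\ge\kappa$.

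If $\nu<\infty$ and $\kappa=o(\varepsilon)$, then $\Phi=\kappa P^{-\nu}=o(\varepsilon)$ uniformly on compact sets avoiding $Z\cup\{0\}$. This gives (II).

The same bound holds for $\nu=\infty$. Suppose $P_\infty\ge4c>0$ on a compact set. Choose an interval away from $0$ on which $P_\infty\le c$. Lemma 2.1(a) on that interval gives $e^{-2cM}=O(\varepsilon)$. So $\Phi\le e^{-3cM}=o(\varepsilon)$ on the compact set.

In case (II), (8) and (9) give $N+1\le N+2(s-r)+2$, so $r\le s$. If $r=s$, then $\operatorname{ind}Z\le N$, and (9) forces $\sigma(\{0\})>0$. Thus again $\int_{-\eta}^\eta w^2\Phi\asymp\varepsilon$.

Finally, let $r=s$ and $\nu\ge\nu_s$, which excludes (I). A multiple $\hat g$ of $g_\infty$ is admissible in (7) and vanishes on $Z$. By (6), $\sigma(\{0\})=\int\hat g\,\Omega\ge K$, so equality holds. Let $\sigma'\ge0$ be any measure satisfying (6) with $\sigma'(\{0\})=K$. Taking $g=\hat g$ shows that $\sigma'$ is carried by $Z\cup\{0\}$. Since $Z$ has at most $N$ points, (6) determines the remaining weights by Lagrange interpolation. Hence $\sigma'=\sigma$. ∎

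**Proof of Theorem 3.1: necessity in (i), and (ii).** Under either hypothesis, $\Phi$ has $s$ local maxima in $[-L\Delta,L\Delta]$ for some fixed $L>\max|x_i|$. Thus $P'$ has $2s-1$ distinct zeros $c_k$ there. By Hurwitz's theorem, $P'$ has exactly $2r-1\le2s-1$ zeros in the disc $|t|\le\eta$. Hence $r=s$, and $P'/\prod_k(t-c_k)$ converges uniformly on the disc to $P_\infty'/t^{2s-1}$, which is positive on $[-\eta,\eta]$. For real $t$ it follows that

$$|F'(t)|\lesssim M(\Delta+|t|)^{2s-1}\quad(|t|\le\eta),\qquad 0<\frac{F'(t)}{t^{2s-1}}\asymp M\quad(2L\Delta\le|t|\le\eta).\tag{10}$$

Define $y>0$ by $y^{2s}=P(0)$ if $\nu<\infty$, and by $y^{2s}=1/M$ if $\nu=\infty$. Put $R=\max\{y,4L\Delta\}$, so that $R\to0$. With $\bar\nu=\min\{\nu,2\}$, we claim that

$$\Phi(\pm t)\lesssim\Phi(\pm R)\,(R/t)^{2s\bar\nu},\qquad R\le t\le\eta.\tag{11}$$

For $\nu<\infty$, (10) gives $F(\pm R)\lesssim MR^{2s}$ and $F(\pm t)\ge F(\pm t)-F(\pm R/2)\gtrsim Mt^{2s}$. For $\nu=\infty$, it gives $F(\pm t)-F(\pm R)\gtrsim MR^{2s}((t/R)^{2s}-1)$, and $MR^{2s}\ge1$. In both cases (11) follows.

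Let $m=\int_{R/2\le|t|\le R}\Phi$. By (10), $\Phi$ decreases with $|t|$ on each half of this set, so $\Phi(\pm R)\le2m/R$. Since $\nu_s<2$, the definition of $h$ gives

$$R^{2s\bar\nu-1}\int_R^\eta t^{2s-2s\bar\nu}\,dt\lesssim h(R).$$

Lemma 3.2 and (11) now yield

$$\varepsilon\lesssim\int_{-\eta}^\eta w^2\Phi\lesssim\int_{-R}^Rw^2\Phi+m\,h(R)\lesssim h(R).\tag{12}$$

We next show that $R\asymp\Delta$. Otherwise we may assume $R=y$ and $y/\Delta\to\infty$. Then $\Phi\asymp\Phi(0)$ on $[-y,y]$. For $\nu=\infty$ this holds because the oscillation of $F$ there is $O(1)$. For $\nu<\infty$ we have $F\lesssim My^{2s}=F(0)$ there, while the minimum of $F$ is attained in $[-2L\Delta,2L\Delta]$ and equals $F(0)-O(M\Delta^{2s})\sim F(0)$.

Together with (11), this gives $1\asymp\int_{-\eta}^\eta\Phi\asymp y\,\Phi(0)$. Hence $\varphi=O(\Delta/y)\to0$ locally uniformly, which is impossible if the lines are resolved. It is also impossible under the hypothesis of (ii), because for $s\ge2$ Lemma 2.1(b) and (12) would give

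$$y^2\lesssim\int t^2\Phi\lesssim\Delta^2+\varepsilon\lesssim\Delta^2+y^{3}=o(y^2).$$

So $R\asymp\Delta$, and (12) proves (ii). If the lines are resolved, then $m\to0$ and

$$\int_{-R}^Rw^2\Phi=\Delta^{2s}\int_{|x|\le R/\Delta}w_0^2\varphi=o(\Delta^{2s}).$$

Thus (12) gives $\varepsilon=o(h(\Delta))$. ∎

For sufficiency we factor $P$ near the lines. Let $\nu<\infty$. The function $P$ is positive on $T$ and has $2r$ zeros in the disc $|t|\le\eta$, all tending to $0$. They form conjugate pairs. Let $\zeta_1,\dots,\zeta_r$ be those in the upper half-plane. For $r<k\le s$ put $\zeta_k=j$, the imaginary unit. Then

$$P=u\,q\,\bar q,\qquad q(t)=\prod_{k=1}^s(t-\zeta_k),\qquad \bar q(t)=\prod_{k=1}^s(t-\bar\zeta_k),\tag{13}$$

where $u$ is analytic and $|u|\asymp1$ on the disc.

**Lemma 3.3.** *Let $\nu<\infty$, $\varepsilon=o(\Delta^{2s-1})$ and $\kappa=o(\Delta^{2s\nu-1})$. If, after relabelling, $\zeta_i/\Delta\to x_i$ for every $i$, then $\Phi$ resolves the lines.*

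**Proof.** For $|x|\le\eta/\Delta$, (13) gives

$$\varphi(x)\asymp\kappa\Delta^{1-2s\nu}\prod_i|x-\zeta_i/\Delta|^{-2\nu}.$$

Outside a neighborhood of the $x_i$ this is $o(1)(1+|x|)^{-2s\nu}$, and $s-1-2s\nu\le-2$. The region $|x|>\eta/\Delta$ contributes $O(\varepsilon\Delta^{1-s})$ to $\int(1+|x|)^{s-1}\varphi$. So Lemma 2.1(c) applies. ∎

It remains to prove sufficiency in Theorem 3.1(i). We treat separately $\nu=1$, $1<\nu\le\nu_s$ and $\nu_s<\nu\le\infty$.

## 4 Case $\nu=1$

Here we also obtain a rate for the poles. The argument is a local version of the orthogonality relations of linear prediction.

**Theorem 4.1.** *Let $\nu=1$ and $\varepsilon=o(\Delta^{2s-1})$. Then $\Phi$ resolves the lines. As a meromorphic function of $t$, it has poles $\zeta_1,\dots,\zeta_s$ with*

$$|\zeta_i-t_i|=O(\varepsilon\Delta^{2-2s}).\tag{14}$$

**Proof.** Let $0\le k\le s-1$. The function $t^kq\Phi=\kappa t^k/(u\bar q)$ is analytic on the closed upper half of the disc $|t|\le\eta$. On the semicircle, $|u\bar q|\asymp1$. By Cauchy's theorem,

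$$\int_{-\eta}^{\eta}t^kq\,\Phi=O(\kappa)=O(\varepsilon).$$

The coefficients of $q$ are bounded, so Lemma 2.1 gives $\sum_ia_it_i^kq(t_i)=O(\varepsilon)$. Dividing by $\Delta^k$ and inverting the fixed matrix $(a_ix_i^k)$, we get $q(t_i)=O(\varepsilon\Delta^{1-s})$.

The polynomial $\Delta^{-s}q(\Delta x)-w_0(x)$ has degree at most $s-1$, and its values at the $x_i$ are $O(\varepsilon\Delta^{1-2s})$. So its coefficients are $O(\varepsilon\Delta^{1-2s})=o(1)$. The roots of $w_0$ are simple, and (14) follows after relabelling. In particular no $\zeta_i$ equals $j$, so each is a pole of $\Phi$. Since $\kappa=O(\varepsilon)$, Lemma 3.3 completes the proof. ∎

By Proposition 2.1, no estimator has a better threshold. The rate (14) is also of the order of the minimax frequency error found in [1, 11]. The solution attains both without being given the number of lines or the noise level.

## 5 Case $1<\nu\le\nu_s$

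Cauchy's theorem is no longer available, but the tails of $\Phi$ now decay fast enough for a direct estimate.

**Theorem 5.1.** *Let $1<\nu\le\nu_s$ and $\varepsilon=o(h(\Delta))$. Then $\Phi$ resolves the lines.*

**Proof.** Put $\xi_k=\zeta_k/\Delta$, ordered so that $|\xi_1|\le\dots\le|\xi_s|$. Define

$$Y_k=\max\{1,|\xi_k|\},\qquad \ell_k(x)=\frac{x-\xi_k}{Y_k},\qquad \tilde q=\prod_k\ell_k,\qquad \beta=\kappa\Delta^{1-2s\nu}\prod_kY_k^{-2\nu}.$$

By (13), $\varphi\asymp\beta|\tilde q|^{-2\nu}$ for $|x|\le\eta/\Delta$. We may assume that each $\xi_k$ converges in $\mathbb C\cup\{\infty\}$ and that each $\ell_k$ converges. The limit of $\ell_k$ is a nonzero constant if $\xi_k\to\infty$, and has degree one otherwise. Let $\tilde q_\infty\ne0$ be the limit of $\tilde q$.

Firstly, we show that $\beta Y_s\to0$. We have $\beta Y_s\le\kappa\Delta^{1-2s\nu}/Y_s$ and $\kappa=O(\varepsilon)$. This settles the case $\nu<\nu_s$. It also settles the case $\nu=\nu_s$ when $|\zeta_s|\ge\sqrt\Delta$, since the bound is then $o(\sqrt\Delta\log(1/\Delta))$. In the remaining case all $|\zeta_k|<\sqrt\Delta$, so

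$$\varepsilon\gtrsim\int_{\sqrt\Delta}^{\eta}w^2\Phi\gtrsim\kappa\int_{\sqrt\Delta}^\eta\frac{dt}t\asymp\kappa\log\frac1\Delta .$$

Hence $\kappa=o(\Delta^{2s})$, which suffices because $2s\nu_s-1=2s$.

It follows that $\varphi\to0$ uniformly on compact sets containing no zero of $\tilde q_\infty$. Moreover, by (4),

$$\int(1+x^{2s-2})\,\varphi=O(1).\tag{15}$$

Consequently $\int_{-L}^L|\tilde q_\infty|\varphi\to0$ for each $L$, and the same holds with $\tilde q$ in place of $\tilde q_\infty$.

Secondly, $\xi_1,\dots,\xi_{s-1}$ are bounded. Otherwise $\deg\tilde q_\infty\le s-2$, and (15) gives $\int_{|x|>L}|\tilde q_\infty|^2\varphi=O(L^{-2})$. Thus $\int|\tilde q_\infty|^2\varphi\to0$. By (4), however, this integral tends to $\int|\tilde q_\infty|^2d\rho>0$.

Thirdly, we show that

$$\int|x^k\tilde q|\,\varphi\to0,\qquad 0\le k\le s-1.\tag{16}$$

Choose $L\ge1$ such that $|\tilde q|\asymp|x|^{s-1}|\ell_s|$ for $|x|\ge L$. The contribution of $|x|\le L$ tends to zero, as noted above. That of $|x|>\eta/\Delta$ is $O(\varepsilon\Delta^{1-2s})=o(1)$ by Lemma 2.1(a). Fix $\gamma>0$ and split the remaining region in two. The part where $|\ell_s|\le\gamma$ contributes $O(\gamma)$ by (15). On the other part, the integrand is at most a constant times

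$$\beta|x|^{(s-1)(2-2\nu)}|\ell_s|^{1-2\nu}\le\beta\max\Big\{\gamma,\frac{|x-\operatorname{Re}\xi_s|}{Y_s}\Big\}^{1-2\nu}.$$

Since $\nu>1$, the integral of the right side over $\mathbb R$ is $C_\gamma\beta Y_s\to0$. Letting $\gamma\to0$ proves (16).

Finally, the polynomials $x^k\tilde q$ have bounded coefficients and degree at most $2s-1$, and $\varepsilon=o(\Delta^{2s-1})$. So (4) and (16) give $\sum_ia_ix_i^k\tilde q_\infty(x_i)=0$ for $k\le s-1$. Hence $\tilde q_\infty$ vanishes at every $x_i$. It therefore has degree $s$, and the limits of the $\xi_k$ are exactly the $x_i$. Then $\kappa\Delta^{1-2s\nu}\asymp\beta\to0$, and Lemma 3.3 applies. ∎

## 6 Case $\nu_s<\nu\le\infty$

This range contains every integer $\nu\ge2$ and the MinxEnt solution. Here $h(\Delta)=\Delta^{2s}$, so sufficiency follows from Proposition 2.1. This completes the proof of Theorem 3.1.

Since these solutions share one exponent, we compare them at the threshold itself.

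**Theorem 6.1.** *Let $\nu_s<\nu\le\infty$ and $\varepsilon/\Delta^{2s}\to\tau\in(0,\infty)$. There is a unique real polynomial $p$ of degree at most $2s$, positive on $\mathbb R$ if $\nu<\infty$, such that*

$$\int x^kE(p)=\int x^k\,d\rho\quad(0\le k\le 2s-1),\qquad \int w_0^2\,E(p)\le K\tau,\tag{17}$$

*with equality in the last relation if $\deg p=2s$. Moreover $\varphi\to E(p)$ locally uniformly, together with all derivatives.*

Thus the prior disappears in the limit, and the filters and the noise shape enter only through $K$. An inequality in the highest moment is familiar from maximum entropy problems on unbounded domains [7].

**Proof.** Write $\varphi=E(H)$. Then $H(x)=\Delta^{-1/\nu}MP(\Delta x)$ for $\nu<\infty$, and $H(x)=MP(\Delta x)-\log\Delta$ for $\nu=\infty$. Taylor's formula for $P$ gives

$$H(x)=p_0(x)+b\,x^{2r}V(\Delta x),\qquad \deg p_0<2r,\quad b>0.\tag{18}$$

Here $V$ converges uniformly on the disc $|t|\le\eta$ to $P_\infty/t^{2r}$, which is positive on $[-\eta,\eta]$. Let $D=\|p_0\|+b$, for any norm on the coefficients. We may assume that $D$ converges in $[0,\infty]$. We may also assume that $H/D$ converges, locally uniformly in $\mathbb C$, to a nonzero polynomial $\hat p$ of degree at most $2r\le2s$.

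By (4), the moment of order $2s$ of $\varphi$ is bounded. So we may assume that $\varphi\,dx$ converges weakly to a measure $\rho'$ having the moments of $\rho$ up to order $2s-1$.

Suppose $D\to\infty$. Then $\hat p\ge0$, because $H>0$ if $\nu<\infty$ and because $\int\varphi$ is bounded if $\nu=\infty$. The measure $\rho'$ is carried by the real zeros of $\hat p$, of which there are at most $s$. So $\rho'-\rho$ has at most $2s$ atoms and its first $2s$ moments vanish. Hence $\rho'=\rho$, contradicting Theorem 3.1(i).

Therefore $H$ converges to a polynomial $p$, locally uniformly in $\mathbb C$. Fatou's lemma gives $\int E(p)<\infty$, which for $\nu<\infty$ forces $p>0$. Thus $\varphi\to E(p)$ with all derivatives, $\rho'=E(p)\,dx$, and the equalities in (17) hold. For $0<\eta'\le\eta$,

$$\int_{|x|\le\eta'/\Delta}w_0^2\varphi=\frac{\varepsilon}{\Delta^{2s}}\cdot\frac1\varepsilon\int_{-\eta'}^{\eta'}w^2\Phi .$$

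Applying Fatou's lemma and then letting $\eta'\to0$, we get

$$\int w_0^2E(p)\le\tau\,\sigma(\{0\})\le K\tau.\tag{19}$$

If $\deg p=2s$, then $r=s$ and $b\asymp1$. By (18), $H\gtrsim x^{2s}$ for $L\le|x|\le\eta/\Delta$, with $L$ large and fixed. Since $\nu>\nu_s$, dominated convergence gives equality in the first step of (19). Lemma 3.2 gives equality in the second.

It remains to prove uniqueness, which also yields convergence of the whole sequence. Let $p_1,p_2$ be two solutions. Their coefficients of $x^{2s}$ are nonnegative, say $b_1\ge b_2\ge0$. The polynomial $p_1-p_2-(b_1-b_2)w_0^2$ has degree less than $2s$, so

$$\int(p_1-p_2)\big(E(p_1)-E(p_2)\big)=(b_1-b_2)\int w_0^2\big(E(p_1)-E(p_2)\big).$$

The right side is nonnegative, since $b_1>b_2$ implies $\int w_0^2E(p_1)=K\tau$. As $E$ is strictly decreasing, $p_1=p_2$. ∎

For two equal lines the threshold can be computed. For $\nu>5/4$, let $k_\nu$ be the kurtosis of the probability density proportional to $(1+x^4)^{-\nu}$. Let $k_\infty$ be that of the density proportional to $e^{-x^4}$. Euler's integrals give

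$$k_\infty=\frac{\Gamma(\frac14)\Gamma(\frac54)}{\Gamma(\frac34)^2}\approx2.188,\qquad k_\nu=k_\infty\,\frac{\Gamma(\nu-\frac14)\Gamma(\nu-\frac54)}{\Gamma(\nu-\frac34)^2}.$$

In particular $k_2=3$ and $k_3=63/25$. Since $\Gamma'/\Gamma$ is strictly concave, $k_\nu$ decreases strictly to $k_\infty$.

**Theorem 6.2.** *Let $\rho=\frac12(\delta_{-1}+\delta_1)$, $5/4<\nu\le\infty$ and $\varepsilon/\Delta^4\to\tau\in[0,\infty]$.*

*(i) If $K\tau<k_\nu-1$, then $\Phi$ eventually has two local maxima within $O(\Delta)$ of $\vartheta_0$.*

*(ii) If $K\tau>k_\nu-1$, then for each $L$ it eventually has at most one local maximum in $|t|\le L\Delta$.*

**Proof.** The cases $\tau=0$ and $\tau=\infty$ follow from Theorem 3.1. Otherwise, uniqueness in Theorem 6.1 shows that $p$ is even, say $p=b_0+b_2x^2+b_4x^4$. The density $E(p)$ has mass and variance one. Its fourth moment satisfies $m_4\le1+K\tau$, with equality if $b_4>0$.

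Choose $p_*=b_0^*+b_4^*x^4$ so that $E(p_*)$ has mass and variance one. Its fourth moment is then $k_\nu$. We claim that $b_2$ has the sign of $m_4-k_\nu$. Both vanish if $p=p_*$. Otherwise $E(p)-E(p_*)$, being orthogonal to $1$ and $x^2$, changes sign at least twice on $x>0$. So does $p-p_*$, and hence

$$p-p_*=c\,(x^2-\lambda_1)(x^2-\lambda_2),\qquad c\neq0,\quad\lambda_1,\lambda_2>0 .$$

Thus $b_2=-c(\lambda_1+\lambda_2)$, while

$$0>\int(p-p_*)(E(p)-E(p_*))=c\,(m_4-k_\nu).$$

This proves the claim.

In case (i), $m_4<k_\nu$. So $b_2<0<b_4$, and $p$ has two nondegenerate minima. In case (ii), either $b_4>0$, and then $m_4>k_\nu$ and $b_2>0$, or $b_4=0$, and then $b_2>0$ by integrability. Either way $p''>0$. Both conclusions follow from the local $C^2$ convergence $H\to p$. ∎

Consequently, each increase of $\nu$ strictly lowers the noise level at which the two peaks merge.

For instance, take the covariance lags $c_0,\dots,c_4$, that is, $G=[z^{-5}\ \cdots\ z^{-1}]^T$. Let $\vartheta_0=\pi/2$ and $\Omega=1/\pi$, with no $o(1)$ term in (2), so that $\varepsilon$ is the noise-to-signal power ratio. The only admissible function in (7) is $\cos^4\vartheta$, so $K=3/8$. The peaks merge at $\varepsilon\sim\frac{16}3\Delta^4$ for the Hellinger solution and at $\varepsilon\approx3.17\,\Delta^4$ for MinxEnt.

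For $\nu=1$ and $\Psi\equiv1$, this example can be solved directly. Up to a common factor, $c_0=1+\varepsilon$, $c_1=c_3=0$, $c_2=-\cos2\Delta$ and $c_4=\cos4\Delta$. The Yule-Walker equations give

$$\frac1\Phi\propto\big|1-\lambda(1+\gamma)e^{2jt}+\gamma e^{4jt}\big|^2,\qquad \lambda=-\frac{c_2}{c_0},\quad\gamma=\frac{c_2^2-c_0c_4}{c_0^2-c_2^2}.$$

This is a quadratic in $\cos2t$ with vertex at $\lambda(1+\gamma)^2/(4\gamma)$. For $\varepsilon=\tau\Delta^3$ the vertex is $1+(\frac{9}{64}\tau^2-2)\Delta^2+o(\Delta^2)$. So the peaks merge at $\varepsilon\sim\frac{8\sqrt2}{3}\Delta^3$, in agreement with Theorem 3.1. At $\Delta=0.01$, the asymptotic thresholds for $\nu=1$ and $\nu=2$ differ by about $18$ dB.

## 7 Features of the estimated noise floor

The value $\nu_s$ also governs the estimate away from the lines.

**Theorem 7.1.** *(i) Let $1\le\nu<\nu_s$. Then $\Phi\asymp\varepsilon$ uniformly on each compact subset of $T\setminus\{0\}$, whatever the relation between $\varepsilon$ and $\Delta$.*

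*(ii) Let $\nu_s\le\nu\le\infty$, and suppose that $\Phi$ resolves the lines. Then*

$$\varepsilon^{-1}\Phi\,dt\longrightarrow\sum_{z\in Z_*}b_z\,\delta_z$$

*against continuous functions vanishing near $0$. The finite set $Z_*\subset T\setminus\{0\}$ and the weights $b_z>0$ depend only on $G,\Omega,\vartheta_0$ and $s$. On the unit circle there are $n-2s-2$ or $n-2s-1$ of these spurious lines.*

**Proof.** (i) In case (I) of Lemma 3.2, the claim follows from $\Phi=\kappa P^{-\nu}$. We exclude case (II).

The function $P/\psi=(f+g)/M$ in (5) is positive and tends to $g_\infty$. By (3) and Lemma 2.1(b),

$$\int\frac P\psi\,\Phi=\int\frac P\psi\,d\mu+O(\varepsilon/M)\ge\varepsilon\Big(\int g_\infty\Omega+o(1)\Big).$$

Hence $\int P\Phi\gtrsim\varepsilon$. In case (II), $P_\infty$ vanishes on the support of $\sigma$, so $\int_{|t|\ge\eta}P\Phi=o(\varepsilon)$. Moreover, by (13) and Hölder's inequality,

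$$\int_{-\eta}^\eta P\Phi\lesssim\kappa\prod_{k=1}^s\Big(\int_{-\eta}^\eta|t-\zeta_k|^{-2s(\nu-1)}dt\Big)^{1/s}\lesssim\kappa=o(\varepsilon),$$

because $2s(\nu-1)<1$. This is a contradiction.

(ii) The proof of Theorem 3.1 showed that $r=s$ when the lines are resolved. By Lemma 3.2, $\sigma$ has finite support and depends only on $G,\Omega,\vartheta_0$ and $s$. Put $Z_*=\operatorname{supp}\sigma\setminus\{0\}$ and $b_z=z^{-2s}\sigma(\{z\})$. The convergence follows from the definition of $\sigma$. Finally, (8) and (9) give $N-1\le\operatorname{ind}Z_*\le N$. ∎

In the language of [8], the spurious lines are the other nodes of the canonical representation, through $\vartheta_0$, of the moments of $W_0\Omega$. No fixed prior removes them, not even one with exactly the shape of the noise.

For a single line take $x_1=0$. Then $\Delta$ does not enter the data, and the choice $\Delta=\varepsilon^{1/4}$ makes the hypothesis of (ii) automatic. So the transition occurs at $\nu=3/2$.

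For instance, use the filters and the noise of the example in Section 6, with one line at $\pi/2$. The set $Z_*$ is symmetric about $t=0$ and has index $1$ or $2$, so it consists of the frequencies $0$ and $\pi$. Taking $g=\cos^4\vartheta$ in (6) shows that, for every $\nu\ge3/2$, each of them receives $3/16$ of the noise power.

**Remark 7.1.** Apart from existence, the proofs used only feasibility and the form (5). The scalar solutions of the Beta family [16] and of the Tau family [17] also have this form. For finite $\nu$, the pairs $(\psi,f)$ are $(1,\Psi^{-1/\nu})$ and $(\Psi^{1-1/\nu},\Psi^{-1})$, respectively. Hence all our theorems hold for those solutions too. In particular, the Itakura-Saito solution, which is their member $\nu=1$, attains the exponent $2s-1$.

## 8 Conclusion

We determined when the Alpha divergence solutions resolve one cluster of $s$ spectral lines, for a fixed bank of filters as the noise level and the spacing tend to zero. The threshold exponent is $\min\{2s\nu-1,2s\}$, with a logarithmic correction at $\nu=1+1/(2s)$. Neither the prior nor the poles of the filters can change it.

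Among the integer values of $\nu$, only $\nu=1$ attains the optimal exponent, and only $\nu=1$ keeps a continuous noise floor of the correct order when the lines are resolved. Passing to $\nu=2$ costs a factor of order $1/\Delta$ in signal-to-noise ratio. Each further step toward the MinxEnt solution worsens the two-line threshold by an explicit constant factor. Hence the solution with the smallest degree bound also has the highest resolution.
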